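\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\M}{\mathsf M}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Image}{Im}

\begin{document}

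\title[Identifiability of Signal and Noise]{Identifiability of Signal and Noise\\ in Gaussian Random Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what the spectral distribution of a free deterministic equivalent reveals when the covariance of the Gaussian noise is unknown.
For signal-plus-noise models of any finite size, it always determines the noise power.
Within any polynomially parametrized Gaussian model, at a generic parameter and noise level, it determines the noiseless spectrum; a $4\times4$ example shows that genericity is needed.
Among models with a $d\times d$ Hermitian mean and $m\geq\min(16,d^2)$ Hermitian noise coefficients, it determines a generic mean and covariance completely, up to unitary conjugation and transposition.
The proofs combine free probability with algebraic geometry.
\end{abstract}

\maketitle
\tableofcontents

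\section{Introduction}

A random matrix model is often fitted through eigenvalues alone.
One observes a single large matrix and looks for a parameter whose deterministic spectral distribution matches the observed histogram.
Such a fit can recover only those functions of the parameter which are determined by that distribution, and these are called \emph{identifiable}.
Hayase \cite{hayase} proved that, for a rectangular signal in white Gaussian noise, the singular values of the signal and the variance of the noise are identifiable.
In that model the noise has one unknown parameter.
We ask what remains true when its whole covariance is unknown.

Our models are the following.
Let $P$ be a self-adjoint polynomial in non-commuting variables $x_1,\dots,x_m$ with coefficients in $M_d(\C)$, and let $\sigma\in\R$. Set
\[
W_N(P,\sigma)=P(\sigma Z_1,\dots,\sigma Z_m),\qquad
W^\Box(P,\sigma)=P(\sigma s_1,\dots,\sigma s_m),
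\]
where the $Z_j$ are independent normalized $N\times N$ GUE matrices and the $s_j$ are free standard semicircular elements.
The operator $W^\Box(P,\sigma)$ is the \emph{free deterministic equivalent} \cite{sv} of the model.
Its distribution $\mu^\Box(P,\sigma)$ is the limit of the eigenvalue distribution of $W_N(P,\sigma)$ as $N\to\infty$.
Two basic cases are
\begin{align}
P&=A+\sum_{j=1}^m B_jx_j, && A,B_j\in M_d(\C)\text{ Hermitian},\label{eq:kron}\\
P&=\Big(A+\sum_{j=1}^m B_jx_j\Big)^*\Big(A+\sum_{j=1}^m B_jx_j\Big), && A,B_j\in M_{p,d}(\C).\label{eq:spn}
\end{align}
We call \eqref{eq:kron} the \emph{Kronecker model} of type $(d,m)$, and write $\mu^\Box_{\mathrm K}(A,B)$ for its distribution at $\sigma=1$.
For $N=1$ and $m=d^2$ it is an arbitrary Hermitian Gaussian matrix, with mean $A$ and covariance map
\[
\eta_B(X)=\sum_{j=1}^mB_jXB_j .
\]
The model \eqref{eq:spn} is the signal-plus-noise (SPN) model with arbitrarily correlated noise.

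Some information is certainly lost.
The distribution $\mu^\Box_{\mathrm K}(A,B)$ does not change if we conjugate all of $A,B_1,\dots,B_m$ by one unitary, transpose all of them, or replace $B_j$ by $\sum_kO_{jk}B_k$ with $O$ real orthogonal.
We call any composition of these operations a \emph{rotation}.
Even modulo rotations, the model with $m=d^2$ has about $d^4/2$ parameters, while we are given one measure on the real line.

Our main theorem says that generically nothing else is lost.
Here \emph{generic} means outside the zero set of a nonzero polynomial, so a generic statement holds on a dense open set of full Lebesgue measure.

\begin{thm}\label{thm:main}
Let $d,m\in\N$ with $m\geq\min(16,d^2)$.
For a generic parameter $(A,B)$ of the Kronecker model of type $(d,m)$, and for every parameter $(A',B')$ of the same type,
\[
\mu^\Box_{\mathrm K}(A,B)=\mu^\Box_{\mathrm K}(A',B')
\iff (A',B')\text{ is a rotation of }(A,B).
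\]
\end{thm}

A structured model may lie entirely in the exceptional set.
The second theorem therefore treats all polynomial parametrizations at once.

\begin{thm}\label{thm:family}
Let $(P_\theta)_{\theta\in\R^k}$ be self-adjoint matrix polynomials of fixed size and bounded degree in $x_1,\dots,x_m$, whose coefficients are polynomial in $\theta$.
For generic $(\theta,\sigma)\in\R^{k+1}$ and every $(\theta',\sigma')\in\R^{k+1}$,
\[
\mu^\Box(P_\theta,\sigma)=\mu^\Box(P_{\theta'},\sigma')
\ \Longrightarrow\
\mu^\Box(P_\theta,t\sigma)=\mu^\Box(P_{\theta'},t\sigma')\quad\forall t\in\R .
\]
In particular, the noiseless matrices $P_\theta(0)$ and $P_{\theta'}(0)$ have the same eigenvalues.
\end{thm}

This covers, for example, variance profiles, separable covariances and products of noisy matrices.
Genericity cannot be dropped from either theorem: Example~\ref{ex:counter} gives two Kronecker models with the same distribution whose signals have different ranks.
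The first-order version, however, has no exceptions.

\begin{thm}\label{thm:always}
Let $P$ and $\tilde P$ be self-adjoint matrix polynomials, possibly of different sizes, degrees and numbers of variables.
If $\mu^\Box(P,1)=\mu^\Box(\tilde P,1)$, then for all $n\in\N$,
\[
\frac{d}{dt}\Big|_{t=1}\int x^n\,\mu^\Box(P,t)(dx)
=\frac{d}{dt}\Big|_{t=1}\int x^n\,\mu^\Box(\tilde P,t)(dx).
\]
\end{thm}

It follows that the noise power in \eqref{eq:kron} and \eqref{eq:spn} is always identifiable, and so is the optimal eigenvalue shrinkage in \eqref{eq:kron} (Corollary~\ref{cor:power}).
The identifiability of the variance in \cite{hayase} is the case $n=1$ with white noise.

The proofs have an analytic part and an algebraic part.
A primitive of the Cauchy transform is an algebraic function plus a multiple of the logarithm of another one.
The two summands can be told apart by residues, and the first gives the derivative in the noise level.
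This proves Theorem~\ref{thm:always}.
Consequently the field generated by the moments is closed under this derivative, which yields Theorem~\ref{thm:family}.
For Theorem~\ref{thm:main} we determine all quadratic forms vanishing on the solution of the centered Dyson equation, and then reduce the problem to a theorem of Frobenius.

Theorem~\ref{thm:main} fails for $m=1$ and $d\geq3$ (Remark~\ref{rem:one}).
We do not settle the range $2\leq m<\min(16,d^2)$, and our exceptional sets are not explicit.

\section{Related Works}

The closest work is \cite{hayase}, motivated by the estimation method of \cite{cauchy}.
Its proof uses the free deconvolution of Ryan and Debbah \cite{rd} to carry an equality of distributions to a lower noise level.
Theorem~\ref{thm:family} pursues this idea in models where no deconvolution formula is available.
Ying \cite{ying1,ying2} gives numerical methods for free deconvolution with an unknown noise level, or with factors in one-parameter families.
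For an unrestricted limiting signal spectrum the noise level is not identifiable \cite{ly}, so it matters that our coefficients are finite matrices.
Optimal shrinkage for a known rotationally invariant noise is computed in \cite{babp}.
Landa and Kluger \cite{lk} infer a variance profile through the Dyson equation, using the resolvent of the data and not only its eigenvalues.
The notion of generic identifiability follows \cite{amr}.

For Kronecker random matrices see \cite{aekn}.
Kargin \cite{kargin1} exhibits inequivalent pencils in two semicircular elements with equal scalar distributions, and an inverse spectral problem for the shape of a random matrix is studied in \cite{shape}.

Several of our tools are known.
Algebraicity of Cauchy transforms is treated in \cite{ss}, and the factorization of a polynomial into pencils is used in \cite{hst}.
Formulas for the logarithmic determinant, of the kind behind Lemma~\ref{lem:dyson}, appear in \cite{hln,maisp,kargin2}.
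Separating an algebraic from a logarithmic part is a standard step in Liouville's theory of integration \cite{ros}.
Conormal varieties, and conditions like \eqref{eq:T} below, come from the theory of the Euclidean distance degree \cite{ed}.

\section{Preliminary}

\subsection{Free Deterministic Equivalents}\hfill

We refer to \cite{ms} for free probability.
Fix free standard semicircular elements $s_1,s_2,\dots$ in a C$^*$-probability space with trace $\tau$.
Write $\M=M_d(\C)$, let $\tr=d^{-1}\Tr$, and let $\ip XY=\tr(XY)$. This form is complex bilinear.

\begin{defn}
For $P\in\M\otimes\C\langle x_1,\dots,x_m\rangle$ and $t\in\C$, set
\[
\alpha_n(P,t)=(\tr\otimes\tau)\big[P(ts_1,\dots,ts_m)^n\big].
\]
If $P$ is self-adjoint for the involution with $x_j^*=x_j$, and $t$ is real, then $\mu^\Box(P,t)$ is the compactly supported probability measure with these moments.
\end{defn}

The moment $\alpha_n(P,t)$ is a polynomial in $t$ and in the coefficients of $P$.
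We will need it for non-self-adjoint $P$ as well.

\begin{defn}
Let $\mc S$ be the space of linear maps $\eta\colon\M\to\M$ with $\ip X{\eta(Y)}=\ip{\eta(X)}Y$.
We identify $\eta\in\mc S$ with the quadratic form $\ip X{\eta(X)}$.
Set
\[
\mc S_m=\{\eta_B\mid B\in\M^m\}\subseteq\mc S .
\]
\end{defn}

The linear isomorphism which sends $B\otimes C$ to the map $X\mapsto BXC$ identifies $\mc S$ with the symmetric tensors in $\M\otimes\M$, and $\mc S_m$ with those of rank at most $m$.
Thus $\mc S_m$ is an irreducible closed subvariety, and $\mc S_m=\mc S$ for $m\geq d^2$.

\subsection{Dyson Equation}\hfill

For $A\in\M$ and $\eta\in\mc S$, consider the equation
\begin{equation}\label{eq:dyson}
G^{-1}=zI-A-\eta(G).
\end{equation}
With $w=1/z$ it reads $G=w(I+AG+\eta(G)G)$.
By the implicit function theorem, there is a unique solution $G(z)$ which is holomorphic and vanishes at $z=\infty$.
Its Taylor coefficients are polynomial in $(A,\eta)$.
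Its entries are algebraic functions, since the algebraic set defined by the last equation is a smooth curve near $(w,G)=(0,0)$.
Write
\[
g=\tr G=\sum_{n\geq0}\frac{\alpha_n(A,\eta)}{z^{n+1}},\qquad
h=\ip G{\eta(G)},\qquad \Delta=\det G .
\]
For $P=A+\sum_jB_jx_j$ we have
\begin{equation}\label{eq:moments}
\alpha_n(P,t)=\alpha_n(A,t^2\eta_B).
\end{equation}
For Hermitian coefficients and real $t$ this is the equation of an operator-valued semicircular element \cite[Chapter~9]{ms}.
Being a polynomial identity, it holds for all complex values.

\begin{lem}\label{lem:dyson}
We have
\begin{equation}\label{eq:primitive}
g=\frac12h'-\frac1d\frac{\Delta'}{\Delta}.
\end{equation}
The derivative of $g$ in a direction $(\dot A,\dot\eta)\in\M\times\mc S$ is
\begin{equation}\label{eq:variation}
\dot g=-\frac{\partial}{\partial z}\Big[\ip{\dot A}G+\frac12\ip G{\dot\eta(G)}\Big].
\end{equation}
\end{lem}

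\begin{proof}
Using a local branch of the logarithm, put
\[
\Phi=-\frac1d\log\det G+\ip{zI-A}G-\frac12\ip G{\eta(G)}.
\]
The gradient of this expression in $G$ vanishes by \eqref{eq:dyson}.
Hence $\Phi'=g$ and $\dot\Phi=-\ip{\dot A}G-\frac12\ip G{\dot\eta(G)}$, which gives \eqref{eq:variation}.
Also $\ip{zI-A}G=1+h$ by \eqref{eq:dyson}.
So $\Phi=1+h/2-d^{-1}\log\Delta$, which gives \eqref{eq:primitive}.
\end{proof}

Let $\Gamma$ be the group of maps $X\mapsto UXU^{-1}$ and $X\mapsto UX^{\mathsf T}U^{-1}$ with $U\in\GL_d(\C)$.
It acts by $\gamma(A,\eta)=(\gamma A,\gamma\eta\gamma^{-1})$, and $\gamma\eta_B\gamma^{-1}=\eta_{\gamma B}$.
This action replaces $G$ by $\gamma G$, so it preserves every $\alpha_n$.

\subsection{Algebraic Tools}\hfill

Varieties are complex. For subsets of varieties, the words open, closed and dense refer to the Zariski topology.

\begin{lem}\label{lem:field}
Let $u_1,u_2,\dots$ be regular functions on an irreducible affine variety $\mc V$, and let $\K$ be the field they generate over $\C$.
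Write $v\sim v'$ if $u_n(v)=u_n(v')$ for all $n$.
\begin{enumerate}
\item Let $f$ be regular on $\mc V$, and let $\mc U\subseteq\mc V$ be dense and open.
Suppose that for a dense set of $v\in\mc U$ we have $f(v')=f(v)$ whenever $v'\in\mc U$ and $v'\sim v$. Then $f\in\K$.
\item Let $f_1,f_2,\dots\in\K$ be regular on $\mc V$.
Then there is a nonzero regular function $Q$ such that $Q(v)\neq0$ and $v'\sim v$ imply $f_i(v')=f_i(v)$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By Hilbert's basis theorem on $\mc V\times\mc V$, a finite list $u=(u_1,\dots,u_l)$ already defines $\sim$.
The image of $\mc U$ under $(u,f)$ contains a dense open subset $\mc Z$ of its closure.
If $f\notin\C(u)$, the dominant projection $\mc Z\to\overline{u(\mc V)}$ is not birational.
In characteristic zero, its fibers over a dense open set then contain at least two points.
This contradicts the hypothesis.

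(2) Again by the basis theorem, it is enough to treat finitely many $f_i$.
Write $b_i(u)f_i=a_i(u)$, where $a_i,b_i$ are polynomials in finitely many $u_n$ and $b_i(u)\not\equiv0$.
Take $Q=\prod_ib_i(u)$.
\end{proof}

We use two classical theorems.

\begin{prop}[Frobenius \cite{frob}]\label{prop:frob}
A linear map $\M\to\M$ preserving the determinant has the form $X\mapsto UXV$ or $X\mapsto UX^{\mathsf T}V$.
If it preserves the trace as well, then $VU=I$, so it belongs to $\Gamma$.
\end{prop}

\begin{prop}[Strickland \cite{strickland}; see also Kempf \cite{kempf}]\label{prop:cm}
For $0\leq\kappa\leq d$, the set
\[
\mc Y_\kappa=\{(G,K)\in\M^2\mid GK=KG=0,\ \rk G\leq d-\kappa,\ \rk K\leq\kappa\}
\]
is an irreducible variety of dimension $d^2$ with Cohen--Macaulay coordinate ring.
\end{prop}

Recall that in a graded Cohen--Macaulay ring, a homogeneous system of parameters is a regular sequence \cite[Section~2.1]{bh}.

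\section{Identifiability}

\subsection{Identifiability of Noise Power}\hfill

Theorem~\ref{thm:always} is the self-adjoint case of our first key lemma.

\begin{lem}\label{lem:key1}
Let $P$ and $\tilde P$ be matrix polynomials of sizes $d$ and $\tilde d$, not necessarily self-adjoint.
If $\alpha_n(P,1)=\alpha_n(\tilde P,1)$ for all $n$, then $\partial_t\alpha_n(P,1)=\partial_t\alpha_n(\tilde P,1)$ for all $n$.
\end{lem}

\begin{proof}
Suppose first that both degrees are at most one.
Then $g=\tilde g$, and \eqref{eq:primitive} gives
\[
\frac{d\tilde d}{2}\,(h-\tilde h)'\,dz=\frac{F'}{F}\,dz,\qquad F=\Delta^{\tilde d}/\tilde\Delta^{d}.
\]
The germs $z$, $h-\tilde h$ and $F$ are algebraic, so they are meromorphic functions on one compact connected Riemann surface.
On this surface the left side is an exact differential and has no residues.
The residue of the right side at a point is the order of $F$ there.
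Hence $F$ has no zeros or poles, so it is constant, and $h'=\tilde h'$.
By \eqref{eq:moments} and \eqref{eq:variation} with $\dot\eta=2\eta$, the derivative of $g$ in $t$ at $t=1$ is $-h'$.
This proves the assertion for pencils.

In general, fix $D\geq2$ not smaller than either degree.
Take one nonempty list of $\ell$ words containing all words of $P$ and $\tilde P$.
Write each word as $w=y_{w,1}\cdots y_{w,D}$, where each $y_{w,i}$ is a variable or $1$, and write $P=\sum_wP_ww$.
Let $L_1$ be the block row $(P_wy_{w,1})_w$, let $L_i=\diag(I_dy_{w,i})_w$ for $1<i<D$, and let $L_D$ be the block column $(I_dy_{w,D})_w$.
Then $P=L_1\cdots L_D$.

Let $T$ be the block matrix with $L_i$ in position $(i,i+1)$ modulo $D$ and zeros elsewhere.
It has degree at most one and size $d(1+(D-1)\ell)$.
Its powers have zero diagonal blocks unless the exponent is a multiple of $D$.
The matrix $T^D$ is block diagonal, and its blocks are the cyclic shifts of the product $L_1\cdots L_D$.
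Since $\tau$ is a trace,
\[
\alpha_{Dn}(T,t)=\frac{D}{1+(D-1)\ell}\,\alpha_n(P,t),\qquad n\geq1 .
\]
The same holds for $\tilde P$ and $\tilde T$, with the same constant.
Now apply the first case to $T$ and $\tilde T$.
\end{proof}

\begin{cor}\label{cor:power}
Among all models of the given form, of all sizes, the distribution $\mu=\mu^\Box(P,1)$ determines the following.
\begin{enumerate}
\item For the SPN model \eqref{eq:spn}: the signal power $\tr A^*A$ and the noise power $\sum_j\tr B_j^*B_j$.
\item For the Kronecker model \eqref{eq:kron}: the noise power $\sum_j\tr B_j^2$, the moments $\tr A^n$ for $n\leq3$, and the function $f\in L^2(\mu)$ minimizing $\|A\otimes1-f(W)\|_2$, where $W=W^\Box(P,1)$.
\end{enumerate}
\end{cor}

\begin{proof}
In (1), $\alpha_1(P,t)=\tr A^*A+t^2\sum_j\tr B_j^*B_j$.
In (2), $\alpha_n(P,t)=\tr A^n+c_nt^2$ for $n\leq3$, with $c_2=\sum_j\tr B_j^2$.
In each case the value and the derivative at $t=1$ determine both coefficients.
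Finally, $f(W)$ is an orthogonal projection of $A\otimes 1$, so
\[
\int x^{n-1}f\,d\mu=(\tr\otimes\tau)[(A\otimes1)W^{n-1}]=\alpha_n(P,1)-\frac1n\partial_t\alpha_n(P,1).
\]
These numbers determine $f$, as polynomials are dense in $L^2(\mu)$.
\end{proof}

For white noise with entries of variance $\sigma^2/d$, the noise power in (1) is $\sigma^2p/d$.
Once $\sigma^2$ is known, free deconvolution \cite{rd} gives the spectrum of $A^*A$, and we recover the theorem of \cite{hayase}.
For correlated noise, the bound $n\leq3$ in (2) is sharp.

\begin{example}\label{ex:counter}
Let $u_1,u_2\geq1/3$ with $u_1+u_2=1$, and put $a_i=\sqrt{u_i-1/3}$. In $M_4(\C)$ define
\[
A=\bigoplus_{i=1}^2\begin{bmatrix}0&a_i\\a_i&0\end{bmatrix},\qquad
D=\bigoplus_{i=1}^2\begin{bmatrix}1&0\\0&1-u_i\end{bmatrix},\qquad
\eta(X)=\frac13\Tr(DX)D .
\]
Then $\eta=\eta_B$ for $B_j=D^{1/2}F_jD^{1/2}/\sqrt3$, where $F_1,\dots,F_{16}$ is a basis of the Hermitian matrices orthonormal for $\Tr$.
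Write $z=w+w^{-1}$ with $w$ small, and set $G=(zI-A-wD)^{-1}$.
Its blocks are
\[
\frac1{w^{-2}+1/3}\begin{bmatrix}w^{-1}+u_iw&a_i\\a_i&w^{-1}\end{bmatrix}.
\]
Thus $\Tr(DG)=(3w^{-1}+w)/(w^{-2}+1/3)=3w$.
So $\eta(G)=wD$, and $G$ solves \eqref{eq:dyson}.
Its trace
\[
g=\frac{w^{-1}+w/4}{w^{-2}+1/3}
\]
does not depend on $u_1$.
Yet $A$ has the double eigenvalues $\pm1/\sqrt6$ for $u_1=1/2$, and the eigenvalues $0,0,\pm1/\sqrt3$ for $u_1=1/3$.
Neither $\tr A^4$ nor the rank of $A$ is determined.
\end{example}

\subsection{Identifiability of Signal Spectrum}\hfill

Example~\ref{ex:counter} shows that Lemma~\ref{lem:key1} cannot be iterated at a fixed parameter.
It can be iterated in the function field of a model.
Let $(P_\theta)$ be as in Theorem~\ref{thm:family}, extend it polynomially to $\theta\in\C^k$, and write
\[
\alpha_n=\alpha_n(P_\theta,\sigma)=\sum_j\alpha_{n,j}(\theta)\sigma^j .
\]

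\begin{prop}\label{prop:graded}
Every term $\alpha_{n,j}(\theta)\sigma^j$ belongs to the field $\K=\C(\alpha_1,\alpha_2,\dots)$.
\end{prop}

\begin{proof}
Let $\delta=\sigma\,\partial/\partial\sigma$.
Suppose that all $\alpha_n$ agree at two points $(\theta,\sigma)$ and $(\theta',\sigma')$ of $\C^{k+1}$.
Lemma~\ref{lem:key1}, applied to $P_\theta(\sigma x)$ and $P_{\theta'}(\sigma'x)$, shows that all $\delta\alpha_n$ agree there as well.
By Lemma~\ref{lem:field}(1), $\delta\alpha_n\in\K$.
Since $\delta$ is a derivation, it maps $\K$ into itself.
Therefore
\[
\delta^i\alpha_n=\sum_jj^i\,\alpha_{n,j}(\theta)\sigma^j\in\K\qquad\text{for all }i\geq0 .
\]
Inverting a Vandermonde matrix gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Apply Lemma~\ref{lem:field}(2) to the functions $\alpha_{n,j}(\theta)\sigma^j$.
If $Q(\theta,\sigma)\neq0$ and the two distributions agree, then $\alpha_n(P_\theta,t\sigma)=\alpha_n(P_{\theta'},t\sigma')$ for all $n$ and $t$.
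Compactly supported measures with equal moments coincide.
\end{proof}

\begin{rem}
For a family of Kronecker models, the coefficient of $t^n$ in $\alpha_n(P_\theta,t\sigma)$ is the $n$-th moment of the noise alone.
For SPN models the same is true of the coefficient of $t^{2n}$.
In these families the spectrum of the noise is thus generically identifiable too.
\end{rem}

\subsection{Identifiability of Kronecker Model}\hfill

We turn to Theorem~\ref{thm:main}, whose proof is completed in Section~\ref{sssec:proof}.
For $d=1$ it follows from the first two moments.
So assume $d\geq2$ and $m\geq\min(16,d^2)$; then $\mc S_m\supseteq\mc S_{16}$.

Let $G_\eta(z)$ be the solution of \eqref{eq:dyson} with $A=0$.
Let $\mc Q_\eta$ be the space of quadratic forms $q$ on $\M$ with $q(G_\eta(z))=0$ for all large $z$.
Since $G_\eta$ commutes with $\eta(G_\eta)=zI-G_\eta^{-1}$, this space contains
\[
\mc T_\eta=\{q_X\mid X\in\M\},\qquad q_X(G)=\ip{\eta(G)}{XG-GX}.
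\]
Note that $\mc T_\eta$ is the tangent space at $\eta$ to the $\Gamma$-orbit of $\eta$.

\begin{defn}
We call $\eta\in\mc S$ \emph{rigid} if $\mc Q_\eta=\mc T_\eta$.
\end{defn}

This property is invariant under $\Gamma$.
The main task is to show that it is generic in $\mc S_m$.
Put
\[
\kappa=\min(2,d-1),\qquad\mc Y=\mc Y_\kappa,\qquad\pi_\eta(G,K)=K+\eta(G).
\]

\subsubsection{Dimension Count}\hfill

\begin{lem}\label{lem:rank}
Let $G,H\in\M$ have ranks $r,s\geq1$, and let $\rho$ be the rank of the linear map $B\mapsto HBG+GBH$ on $\M$.
Then $\rho\geq rs/2$ and $\rho\geq\max(r,s)$.
\end{lem}

\begin{proof}
By symmetry assume $s\leq r$.
For generic $U\in M_{r,d}(\C)$ and $V\in M_{d,r}(\C)$, the matrix $UGV$ is invertible and $H_0=UHV$ has rank $s$.
After multiplying $U$ by an invertible matrix, we have $UGV=I_r$.
For $B=VXU$ we get $U(HBG+GBH)V=H_0X+XH_0$.
So $\rho\geq r^2-\nu$, where $\nu$ is the dimension of the space of $X\in M_r(\C)$ anticommuting with $H_0$.

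Such an $X$ maps the generalized eigenspace of $H_0$ for $\lambda$, of dimension $n_\lambda$, into the one for $-\lambda$.
For $\lambda=0$ it is determined by the images of the generators of the $r-s$ Jordan blocks.
Therefore
\[
\nu\leq(r-s)n_0+\sum_{\lambda\neq0}n_\lambda n_{-\lambda}\leq(r-s)n_0+\frac12(r-n_0)^2 .
\]
The right side is convex in $n_0\in[r-s,r]$.
Evaluating it at the endpoints gives
\[
\rho\geq\min\Big(rs,\ 2rs-\frac32s^2\Big)\geq\frac{rs}2 .
\]
If $s\geq2$, this gives $\rho\geq r$.
If $s=1$, the minimum exceeds $r-1$, so again $\rho\geq r$.
\end{proof}

\begin{lem}\label{lem:T}
For all $\eta$ in a dense open subset of $\mc S_m$, the map $\eta$ is injective and
\begin{equation}\label{eq:T}
\mc Y\cap\pi_\eta^{-1}(0)=\{(0,0)\}.
\end{equation}
\end{lem}

\begin{proof}
Both conditions are open, the second because $\mc Y$ is a closed cone.
The identity map is injective and lies in $\mc S_m$.
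So it suffices to find one $\eta$ satisfying \eqref{eq:T}.
We look for it in the form
\[
\eta_{B,C}(G)=\sum_{j=1}^8(B_jGC_j+C_jGB_j),\qquad B,C\in\M^8,
\]
which belongs to $\mc S_{16}$.
A solution of $K+\eta(G)=0$ with $G=0$ is trivial, so consider
\[
\mc W=\{(G,K,B,C)\mid(G,K)\in\mc Y,\ G\neq0,\ K+\eta_{B,C}(G)=0\}.
\]
Nonempty fibers of the projection to $(B,C)$ have positive dimension, by scaling $(G,K)$.
Hence it is enough to prove $\dim\mc W\leq16d^2$, for then this projection is not onto.

The image of the linear map $C\mapsto\eta_{B,C}(G)$ has annihilator
\[
\mc N(G,B)=\{H\in\M\mid HB_jG+GB_jH=0\text{ for all }j\}.
\]
So the fiber of $\mc W$ over $(G,K,B)$ is empty or has dimension $7d^2+\dim\mc N(G,B)$.
It follows that $\dim\mc W\leq7d^2+\dim\mc W'$, where
\[
\mc W'=\{(G,K,B,H)\mid(G,K)\in\mc Y,\ G\neq0,\ H\in\mc N(G,B)\}.
\]

Consider the part of $\mc W'$ with $\rk G=r\geq1$ and $\rk H=s$, and put $e=d-\kappa-r\geq0$.
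Given $G$, the matrix $K$ is described by a square matrix of size $d-r$ and rank at most $\kappa$.
So the pairs $(G,K)$ form a set of dimension
\[
\big(d^2-(d-r)^2\big)+\big((d-r)^2-e^2\big)=d^2-e^2 .
\]
The matrices $H$ contribute $s(2d-s)$.
Given $G$ and $H$, the tuple $B$ ranges over a space of dimension $8(d^2-\rho)$.
By Lemma~\ref{lem:rank}, or trivially if $s=0$,
\[
s(2d-s)-e^2=2s(r+\kappa)-(s-e)^2\leq2rs+4s\leq8\rho .
\]
Thus $\dim\mc W'\leq9d^2$, as required.
\end{proof}

\subsubsection{Geometric Part}\hfill

We now continue $G_\eta$ algebraically to points where it becomes singular.
Let
\[
\mc M=\{(tK^{-1},K)\mid t\in\C,\ K\in\GL_d(\C)\}\simeq\C\times\GL_d(\C),
\]
and let $\mc C_\eta=\mc M\cap\pi_\eta^{-1}(I)$.
Near $(0,I)$ the set $\mc C_\eta$ is a smooth curve with parameter $t$.
By \eqref{eq:dyson}, its point with $t=z^{-2}$ is
\begin{equation}\label{eq:arc}
\big(z^{-1}G_\eta(z),\ z^{-1}G_\eta(z)^{-1}\big).
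\end{equation}

\begin{lem}\label{lem:curve}
For all $\eta$ in a dense subset of $\mc S_m$, the conclusions of Lemma~\ref{lem:T} hold, and moreover
\begin{enumerate}
\item $\mc C_\eta$ is irreducible;
\item the fiber of $\pi_\eta\colon\mc Y\to\M$ over $I$ is finite and reduced;
\item this fiber is contained in the closure of $\mc C_\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\eta$ as in Lemma~\ref{lem:T} and write $\pi=\pi_\eta$.
We first prove the three assertions with a generic $E\in\GL_d(\C)$ in place of $I$.

The map $\pi\colon\mc M\to\M$ has the section $E\mapsto(0,E)$ over $\GL_d(\C)$.
Since $\mc M$ is smooth and irreducible, the fiber over the generic point of $\M$ is smooth and connected, and the section is a rational point of it.
This fiber is therefore geometrically connected, hence geometrically irreducible.
So the fibers over a dense open set are irreducible \cite[4.5.13 and 9.7.7]{ega}. This is (1).

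By \eqref{eq:T} and homogeneity, $\pi\colon\mc Y\to\M$ is finite.
It is onto, since $\dim\mc Y=d^2$.
For $U,V\in\GL_d(\C)$ put
\[
\Psi_t(U,V)=\big(U\diag(I_{d-\kappa},tI_\kappa)V,\ V^{-1}\diag(tI_{d-\kappa},I_\kappa)U^{-1}\big).
\]
The orbit map $\Psi_0$ is a submersion onto the smooth dense open set $\mc Y^\circ\subseteq\mc Y$ where both ranks are maximal.
A generic $E$ is not in $\pi(\mc Y\setminus\mc Y^\circ)$ and is a regular value of $\pi$ on $\mc Y^\circ$. This is (2).

Let $\Psi_0(U_0,V_0)$ be a point over such an $E$.
Then $\pi\circ\Psi_0$ is a submersion at $(U_0,V_0)$.
By the implicit function theorem, for small $t$ there are $(U_t,V_t)\to(U_0,V_0)$ with $\pi(\Psi_t(U_t,V_t))=E$.
For $t\neq0$ the point $\Psi_t(U_t,V_t)$ lies in $\mc M$. This is (3).

Finally, put $\eta_E(X)=E^{-1}\eta(XE^{-1})$.
This replaces each $B_j$ by $E^{-1}B_j$, so $\eta_E\in\mc S_m$.
The map $(G,K)\mapsto(GE,E^{-1}K)$ preserves $\mc Y$ and $\mc M$, and
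\[
\pi_{\eta_E}(GE,E^{-1}K)=E^{-1}\pi(G,K).
\]
Hence $\eta_E$ has all the stated properties for generic $E$.
As $\eta_E\to\eta$ when $E\to I$, such maps are dense in $\mc S_m$.
\end{proof}

\subsubsection{Algebraic Part}\hfill

The following is our second key lemma.

\begin{lem}\label{lem:key2}
The rigid maps contain a dense open subset $\mc S_m^\circ$ of $\mc S_m$.
\end{lem}

\begin{proof}
The dimensions of $\mc Q_\eta$ and $\mc T_\eta$ are semicontinuous in $\eta$, so the rigid maps form a constructible set.
It is therefore enough to show that every $\eta$ as in Lemma~\ref{lem:curve} is rigid.

Let $R$ be the graded coordinate ring of $\mc Y$.
Let $J\subseteq R$ be generated by the linear forms $\ip L{\pi_\eta}$ with $\tr L=0$, and let $\zeta=\tr\pi_\eta$.
We claim that
\begin{equation}\label{eq:claim}
\text{every homogeneous polynomial vanishing on $\mc C_\eta$ restricts to an element of $J$.}
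\end{equation}
By \eqref{eq:T}, a basis of those $d^2-1$ linear forms followed by $\zeta$ is a homogeneous system of parameters.
By Proposition~\ref{prop:cm}, $\zeta$ is not a zero divisor in $R/J$.
So $R/J$ embeds in
\[
(R/J)[\zeta^{-1}]\simeq\big(R/(J,\zeta-1)\big)[\zeta,\zeta^{-1}].
\]
Here $R/(J,\zeta-1)$ is the ring of the fiber over $I$, which is reduced by Lemma~\ref{lem:curve}(2).
The polynomial vanishes on this fiber by Lemma~\ref{lem:curve}(3), and \eqref{eq:claim} follows.

Let $q\in\mc Q_\eta$.
By \eqref{eq:arc} and Lemma~\ref{lem:curve}(1), $q(G)$ vanishes on $\mc C_\eta$.
By \eqref{eq:claim}, there are linear maps $\varphi,\psi\colon\M\to\M$ with traceless values such that
\[
q(G)=\ip{K+\eta(G)}{\varphi(G)+\psi(K)}\qquad\text{on }\mc Y .
\]
Since $G$ and $K$ can be scaled separately, this splits into three identities on $\mc Y$:
\begin{align}
\ip K{\psi(K)}&=0,\label{eq:KK}\\
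\ip K{\varphi(G)}+\ip{\eta(G)}{\psi(K)}&=0,\label{eq:KG}\\
\ip{\eta(G)}{\varphi(G)}&=q(G).\label{eq:GG}
\end{align}

A quadratic form vanishing on matrices of rank at most two is zero, by polarization.
So for $d\geq3$, \eqref{eq:KK} holds for all $K\in\M$.
For $d=2$ it gives $\ip K{\psi(K)}=c\det K$ on $\M$, and $c=\tr\psi(I)=0$.
In either case $\psi$ is skew for $\ip\cdot\cdot$.
Put $\xi=\varphi-\psi\circ\eta$, which has traceless values.
Then \eqref{eq:KG} and \eqref{eq:GG} become
\begin{equation}\label{eq:xi}
\ip K{\xi(G)}=0,\qquad q(G)=\ip{\eta(G)}{\xi(G)}\qquad\text{on }\mc Y .
\end{equation}

Take $G=ab^{\mathsf T}$ and $K=ce^{\mathsf T}$ with $a,b,c,e\in\C^d$.
The quantity $\Tr(K\xi(G))$ is a bilinear form in the two matrices $ae^{\mathsf T}$ and $cb^{\mathsf T}$.
By \eqref{eq:xi} it vanishes when both are traceless.
Traceless matrices of rank one span all traceless matrices, so there are $X,X'\in\M$ such that, for all $a,b,c,e$,
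\[
\Tr(K\xi(G))=(b^{\mathsf T}c)(e^{\mathsf T}Xa)+(e^{\mathsf T}a)(b^{\mathsf T}X'c)=\Tr\big(K(XG+GX')\big).
\]
Thus $\xi(G)=XG+GX'$, and $X'=-X$ because $\xi$ has traceless values.
By \eqref{eq:xi}, the form $q'=q-q_X\in\mc Q_\eta$ vanishes on matrices of rank at most $d-\kappa$.

If $d\geq4$, this gives $q'=0$.
If $d=2$, then $q'$ is a multiple of the determinant, and it is zero since $G_\eta(z)$ is invertible.
If $d=3$, then $q'$ is a linear combination of $2\times2$ minors, that is, $q'(G)=\ip L{\adj G}$ for some $L\in\M$.
Then $\ip L{G_\eta(z)^{-1}}=0$, so $\ip LK$ vanishes on $\mc C_\eta$ by \eqref{eq:arc}.
By \eqref{eq:claim}, $\ip LK=\ip{L'}{K+\eta(G)}$ on $\mc Y$ for some $L'$.
Since $\mc Y$ spans $\M^2$, we get $L=L'$ and $\eta(L)=0$.
As $\eta$ is injective, $L=0$.
In all cases $q=q_X\in\mc T_\eta$.
\end{proof}

\begin{cor}\label{cor:rigid}\hfill
\begin{enumerate}
\item If $\eta$ is rigid, then the matrices $G_\eta(z)$ span $\M$.
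\item For any $\eta\in\mc S$, the rigid $\eta'$ with $\alpha_n(0,\eta')=\alpha_n(0,\eta)$ for all $n$ form finitely many $\Gamma$-orbits.
\end{enumerate}
\end{cor}

\begin{proof}
(1) If a nonzero linear form vanished on all $G_\eta(z)$, its products with linear forms would give $\dim\mc Q_\eta\geq d^2$.
But $\dim\mc T_\eta\leq d^2-1$, since $q_I=0$.

(2) Let $\mc F\subseteq\mc S$ be the closed set of all $\eta'$ with these moments.
By \eqref{eq:variation} and $G_{\eta'}(\infty)=0$, its tangent space at $\eta'$ is contained in $\mc Q_{\eta'}$.
If $\eta'$ is rigid, the dimension of $\mc F$ at $\eta'$ is thus at most that of the $\GL_d(\C)$-orbit of $\eta'$.
So the closure of this orbit is an irreducible component of $\mc F$.
There are finitely many components, and distinct orbits have distinct closures.
\end{proof}

\subsubsection{Proof of Identifiability}\label{sssec:proof}\hfill

\begin{prop}\label{prop:invariant}
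Every $\Gamma$-invariant regular function on $\mc V=\M\times\mc S_m$ is a rational function of finitely many moments $\alpha_n(A,\eta)$.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:graded} to the Kronecker model.
The map $(A,B,\sigma)\mapsto(A,\sigma^2\eta_B)$ sends its complex parameter space onto $\mc V$.
Hence the parts of the $\alpha_n(A,\eta)$ which are homogeneous in $\eta$ lie in the field generated by the moments on $\mc V$.
They are homogeneous in $A$ too, since $\alpha_n(cA,c^2\eta)=c^n\alpha_n(A,\eta)$.
Write $(A,\eta)\approx(A',\eta')$ if all these parts agree.

By Lemma~\ref{lem:field}(1) with $\mc U=\M\times\mc S_m^\circ$, it suffices to prove the following.
For each $\eta\in\mc S_m^\circ$ and all $A$ in a dense subset of $\M$, any $(A',\eta')\approx(A,\eta)$ with $\eta'$ rigid lies in the $\Gamma$-orbit of $(A,\eta)$.

Fix $\eta$, and let $\eta_1,\dots,\eta_l$ represent the orbits in Corollary~\ref{cor:rigid}(2).
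They do not depend on $A$.
The parts of degree zero in $A$ show that, after applying an element of $\Gamma$, we may assume $\eta'=\eta_i$ for some $i$.
By \eqref{eq:variation}, the parts of degree one in $A$ give
\[
\ip A{G_\eta(z)}=\ip{A'}{G_{\eta_i}(z)}\qquad\text{for all large }z .
\]
The $A$ for which this linear equation has a solution $A'$ form a subspace $\mc D_i\subseteq\M$.
By Corollary~\ref{cor:rigid}(1) the solution is unique, so $A'=\Lambda_iA$ for a linear map $\Lambda_i\colon\mc D_i\to\M$.
The set
\[
\mc Z_i=\{X\in\mc D_i\mid(X,\eta)\approx(\Lambda_iX,\eta_i)\}
\]
is closed in $\M$.
We take $A$ outside all those $\mc Z_i$ which are proper subsets.
Then only indices with $\mc Z_i=\M$ can occur.

For such an index, the parts of degree zero in $\eta$ give $\tr(\Lambda_iX)^n=\tr X^n$ for all $X$ and $n$.
So $\Lambda_i\in\Gamma$ by Proposition~\ref{prop:frob}.
Put $\eta''=\Lambda_i^{-1}\eta_i\Lambda_i$.
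Then $(X,\eta)\approx(X,\eta'')$ for every $X\in\M$.
The parts of $\alpha_3(X,\eta)$ and $\alpha_4(X,\eta)$ which are linear in $\eta$ are
\[
3\ip X{\eta(I)}\qquad\text{and}\qquad4\ip{X^2}{\eta(I)}+2\ip X{\eta(X)}.
\]
The first gives $\eta''(I)=\eta(I)$, and then the second gives $\eta''=\eta$.
Thus $(A',\eta_i)=\Lambda_i(A,\eta)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rotations preserve the moments, by \eqref{eq:moments} and the $\Gamma$-invariance of $\alpha_n$.

For the converse, let $\Gamma_0\subseteq\Gamma$ be the compact subgroup with $U$ unitary.
It acts on the real vector space of pairs $(A,\eta)$ where $A$ is Hermitian and $\eta\in\mc S$ preserves Hermitian matrices.
The orbits of a compact linear group are separated by finitely many invariant polynomials $f_1,\dots,f_l$.
Their complex extensions to $\M\times\mc S$ are $\Gamma$-invariant, because $\Gamma_0$ is Zariski dense in $\Gamma$.
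By Proposition~\ref{prop:invariant}, Lemma~\ref{lem:field}(2) applies to their restrictions to $\mc V$ and gives a function $Q$.
The polynomial $Q(A,\eta_B)$ is not identically zero on Hermitian tuples, since these are Zariski dense in $\M^{m+1}$.

Suppose that $Q(A,\eta_B)\neq0$ and $\mu^\Box_{\mathrm K}(A,B)=\mu^\Box_{\mathrm K}(A',B')$.
Then all $f_i$ agree at $(A,\eta_B)$ and $(A',\eta_{B'})$.
After applying an element of $\Gamma_0$, we have $A=A'$ and $\eta_B=\eta_{B'}$.
In a real basis of the Hermitian matrices, regard $B$ and $B'$ as real $d^2\times m$ matrices.
The last equality says $BB^{\mathsf T}=B'B'^{\mathsf T}$, so $B'=BO$ for an orthogonal matrix $O$.
\end{proof}

\begin{rem}\label{rem:one}
For $m=1$, the measure $\mu^\Box_{\mathrm K}(A,B)$ is the semicircular average over $x$ of the eigenvalue distribution of $A+xB$.
It depends only on the $d(d+3)/2$ non-leading coefficients of $\det(zI-A-xB)$.
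So generic level sets have dimension at least $2d^2-d(d+3)/2$.
For $d\geq3$ this exceeds $d^2-1$, which bounds the dimension of an orbit of rotations.
\end{rem}

\subsection{Fisher Information and Estimation}\hfill

The method of \cite{cauchy} fits the density $p_\varepsilon(x)=-\pi^{-1}\Image g(x+i\varepsilon)$, which is the spectral distribution smoothed by a Cauchy kernel of scale $\varepsilon>0$.
Its Fisher information in a direction $v$ of the parameter space is $\int(\partial_vp_\varepsilon)^2/p_\varepsilon\,dx$.

\begin{cor}
Let $m\geq\min(16,d^2)$.
At a generic parameter of the Kronecker model of type $(d,m)$, the following hold.
\begin{enumerate}
\item The Fisher information vanishes exactly in the directions tangent to the orbit of rotations.
\item The values of finitely many polynomials which separate the orbits of rotations can be estimated from the eigenvalues of one sample $W_N(P,1)$, with error of order $1/N$ in probability as $N\to\infty$ with $d,m$ fixed.
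\end{enumerate}
\end{cor}

\begin{proof}
(1) It vanishes in those directions by invariance.
Conversely, suppose that it vanishes at $v$.
Then the bounded harmonic function $\Image\partial_vg$ on $\Image z\geq\varepsilon$ is zero on the boundary, and hence everywhere.
As $\partial_vg$ vanishes at infinity, $\partial_v\alpha_n=0$ for all $n$.
Choose finitely many moments which have the same level sets as all the moments.
At a generic point their differential has locally constant rank, so its kernel is the tangent space of the level set.
By Theorem~\ref{thm:main}, this level set is the orbit.

(2) The polynomials $f_i$ in the proof of Theorem~\ref{thm:main} are rational functions of finitely many moments, with denominators that do not vanish where $Q\neq0$.
For $d=1$ take $\alpha_1$ and $\alpha_2$ instead.
By the genus expansion \cite[Chapters~1 and~5]{ms}, each empirical moment of $W_N(P,1)$ has bias and variance $O(N^{-2})$.
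Substitute the empirical moments into these rational functions.
\end{proof}

\end{document}
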